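# Dynamic Screening with Growing Steps: Improving the Convergence Rate of First-Order Algorithms for the Lasso

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dynamic screening makes the iterations of a Lasso solver cheaper. We ask whether it can also make them fewer, and show that it changes the order of convergence on dictionaries that finely sample a $d$-dimensional family of atoms. A smaller dictionary allows a longer step, which closes the duality gap sooner, which shrinks the dictionary again. On every non-degenerate problem of this kind, and for accuracies $\varepsilon$ down to the discretization error, ISTA needs $\Theta(\varepsilon^{-1-d/2})$ iterations without screening, $\Theta(\varepsilon^{-1-d/4})$ with the Gap Safe sphere, and $O(\varepsilon^{-1})$ with a dome test. For FISTA the three exponents are halved. With the dome test and occasional long steps, ISTA needs only $O(\log^2(1/\varepsilon))$ iterations. Its whole run then costs a bounded number of products with the original dictionary, however fine the sampling.

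## I. Introduction

We consider the Lasso problem
$$F^\star\triangleq\min_{x\in\mathbb R^K}F(x),\qquad F(x)\triangleq\tfrac12\|Dx-y\|^2+\lambda\|x\|_1,$$
where $\lambda>0$, and the observation $y$ and the $K$ columns of the dictionary $D$, called atoms, are unit vectors of $\mathbb R^N$. The dictionary affects ISTA [2] and FISTA [3] in two ways. Its size sets the cost of an iteration, and its spectral norm sets the step size $1/\|D\|^2$.

*Screening tests.* A screening test removes atoms that provably take no part in the solution, usually by enclosing the dual optimum in a sphere [4] or a dome [5]. Bonnefoy, Emiya, Ralaivola and Gribonval [1] proposed to run a test at every iteration. Fercoq, Gramfort and Salmon [6] made the enclosing region shrink with the duality gap, and smaller regions have been found since [7]. The complexity analyses known to us take the rate of the solver as given and deduce when atoms disappear [8], [9].

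The discussion in [1] asks whether dynamic screening *preserves* the rate of the solver. Our question is whether it can *improve* that rate. Removing atoms lowers $\|D\|$, and the norm of a sub-dictionary is known to yield longer steps [10]. We have found no analysis of the resulting feedback between step size and screening.

*Finely sampled dictionaries.* We study dictionaries that sample a $d$-dimensional family of atoms, such as the redundant DCT of [1], for which $d=1$. In this setting the usual rates are not uniform in $K$ [11], [12]. For smooth families, Chizat [11] obtained the rates $t^{-2/(d+2)}$ for proximal gradient descent and $t^{-4/(d+2)}$ for its accelerated version. He improved them to $(\log t)/t$ and $(\log t)/t^2$ by replacing the Euclidean geometry with an entropic one. Exchange and grid-refinement methods converge linearly, but they solve a sub-problem at each iteration and use the parametrization of the atoms; see [13] and its references.

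*Illustration.* The following heuristic explains the exponents. Spreading a coefficient over the $Kw^d$ atoms within distance $w$ of its ideal position gives a vector $z$ with error about $w^2$ and with $\|z\|^2\approx1/(Kw^d)$. For step $1/L$ the classical error bound is $L\|z\|^2/t^q$, where $q=1$ for ISTA and $q=2$ for FISTA. It reaches $w^2$ when $t^q\approx L/(Kw^{d+2})$.

Without screening, $L\approx K$. A sphere of radius $w$ keeps the atoms within $\sqrt w$ of the ideal positions, so $L\approx Kw^{d/2}$. A dome keeps those within $w$, so $L\approx Kw^d$ and the dimension cancels.

*Contributions.* Sections II-A and II-B define the algorithm and the tests. Theorem 1 in Section II-C establishes the exponents above. Its lower bounds hold on every instance, so the improvement is in the actual number of iterations. Proposition 2 shows that there is no improvement if the sphere is used with a frozen step, or if ISTA uses the dynamic SAFE test of [1]. Theorem 3 in Section II-D gives a polylogarithmic iteration count for ISTA with scalar steps and no tuning parameter. Section II-E counts operations, and Section III discusses the scope of the results. The proofs are in the Appendix.

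## II. Dynamic Screening with Growing Steps

*Notation and definitions.* We screen the two signs of a column separately. Let $\mathcal A$ be the family of $2K$ signed atoms $\pm\mathbf d_i$. For $a=\pm\mathbf d_i$ put $x_a\triangleq\max(\pm x(i),0)$, so that $Dx=\sum_ax_aa$ and $\|x\|_1=\sum_ax_a$.

For $S\subset\mathcal A$, let $X_S$ be the convex cone of vectors with $x_a=0$ for all $a\notin S$. The projection $\Pi_S$ onto $X_S$ sets the offending coordinates to zero. The columns having at least one sign in $S$ form $D_S$, and taking traces gives
$$|S|/(2N)\le\|D_S\|^2\le|S|.\tag{1}$$

Our dual variable is $\lambda$ times that of [1]. Define
$$G(\theta)\triangleq\langle\theta,y\rangle-\tfrac12\|\theta\|^2,\qquad g_a(\theta)\triangleq\lambda-\langle a,\theta\rangle .$$
A point $\theta$ is *feasible for $S$* if $g_a(\theta)\ge0$ for all $a\in S$. The Lagrangian
$$\ell(\theta,x)\triangleq G(\theta)+\sum_ax_ag_a(\theta)=F(x)-\tfrac12\|y-Dx-\theta\|^2\tag{2}$$
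is concave in $\theta$ and convex in $x$. The proximal gradient step on $S$ is
$$P_{S,\gamma}(u)\triangleq\arg\min_{x\in X_S}\ \ell(y-Du,x)+\tfrac1{2\gamma}\|x-u\|^2 .$$
It is the usual soft-thresholding step followed by $\Pi_S$. For $u\in X_S$ it involves only $D_S$.

### A. Proposed general algorithm

**Algorithm 1.** Set $S_0=\mathcal A$, $A_0=0$ and $\bar x_0=\bar v_0=0$. For $t=1,2,\dots$, write $S=S_{t-1}$ and proceed as follows.

1. *Step size.* Choose any $L_t\in[\|D_S\|^2,|S|]$.
2. *Update.*
   - ISTA ($q=1$): put $\alpha_t=1/L_t$, $u_t=\bar v_{t-1}$, $x_t=v_t=P_{S,1/L_t}(u_t)$ and $U_t=\min_{i\le t}F(x_i)$.
   - FISTA ($q=2$): let $\alpha_t>0$ solve $L_t\alpha_t^2=A_{t-1}+\alpha_t$, and put
   $$u_t=\frac{A_{t-1}\bar x_{t-1}+\alpha_t\bar v_{t-1}}{A_{t-1}+\alpha_t},\quad x_t=P_{S,1/L_t}(u_t),\quad v_t=\bar v_{t-1}+\alpha_tL_t(x_t-u_t),\quad U_t=F(x_t).$$
3. *Dual point.* Put $A_t=A_{t-1}+\alpha_t$, $\rho_t=y-Du_t$ and $\bar\rho_t=A_t^{-1}\sum_{i\le t}\alpha_i\rho_i$. Let $\theta_t$ maximize $G$ among the multiples of $\bar\rho_t$ that are feasible for $S$. Put $r_t=\sqrt{2(U_t-G(\theta_t))}$.
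4. *Screening.* Apply a test with center $\theta_t$ and radius $r_t$, and let $S_t\subset S$ be the set of survivors. Put $\bar v_t=\Pi_{S_t}v_t$. For FISTA, form $\bar x_t$ as described in Section II-B.

FISTA with variable steps is standard [15], and so is the averaging of dual points [16]. The scaling in step 3 is that of [1], [4].

### B. Instances of screening tests

The **sphere test** is the Gap Safe test [6]. It removes $a$ when $g_a(\theta)>r$.

The **dome test** first applies the sphere test and then divides the survivors into groups. The ungrouped survivor $p$ with the smallest $g_p(\theta)$ becomes a *pivot*, and all ungrouped survivors within distance $r^{1/3}$ of it form its group. This is repeated until none is left. An atom $a$ with pivot $p$ is removed when
$$g_a(\theta)-g_p(\theta)>r\|a-p\|+r^2 .\tag{3}$$
Pivots always survive. Condition (3) implies that $g_a>0$ on the part of the ball where $g_p\ge0$. It is thus a conservative form of the dome tests of [1], [5], with a moving center and one cut per group. It plays the role that bounds on the slope of the dual certificate play in [13].

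For FISTA, $\bar x_t$ is obtained from $x_t$ by discarding the coefficient of each atom removed by the sphere, and by moving the coefficient of each atom removed by (3) to its pivot. Lemma 4 shows that both tests are safe.

### C. Convergence rates on finely sampled dictionaries

Fix $N$, $y$, $\lambda$ and real numbers $d>0$, $\kappa\ge1$. Fix also distinct unit vectors $b_1,\dots,b_s$, called *spikes*, and masses $m_j>0$. Put
$$b\triangleq\sum_jm_jb_j,\qquad\theta^\circ\triangleq y-b,$$
and suppose that $\langle b_j,\theta^\circ\rangle=\lambda$ for all $j$. The spikes need not be atoms, and the algorithms know neither them nor $d$. Write
$$\Delta_a\triangleq\min_j\|a-b_j\|,\qquad B_j(w)\triangleq\{a\in\mathcal A:\|a-b_j\|\le w\},\qquad B(w)\triangleq\bigcup_jB_j(w).$$

**Definition 1.** The dictionary is a *non-degenerate sampling*, with resolution $h\triangleq\kappa K^{-1/d}$, if

- (H1) $\Delta_a^2/\kappa\le g_a(\theta^\circ)\le\kappa\Delta_a^2$ for all $a\in\mathcal A$;
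- (H2) $Kw^d/\kappa\le|B_j(w)|\le\kappa Kw^d$ for all $j$ and all $w\in[h,1]$.

Two examples correspond to dictionaries used in [1].

*Grids.* Sample a $C^2$ family of unit atoms $\varphi:[0,1]^d\to\mathbb R^N$ on a regular grid. Suppose that the continuous Lasso has a solution with finitely many interior spikes, at which the differential of $\varphi$ is injective, and let $\theta^\circ$ be its residual. Suppose also that $|\langle\varphi,\theta^\circ\rangle|$ reaches $\lambda$ only at the spikes, with non-singular Hessians. This is the usual non-degeneracy condition [13], [14]. Taylor's formula and compactness give (H1) and (H2).

*Gaussian dictionaries.* Let $N\ge2$ and $\lambda<1$, and draw the atoms independently and uniformly on the sphere. Take $s=1$, $b_1=y$, $m_1=1-\lambda$ and $d=N-1$. Then $g_a(\theta^\circ)=\lambda\Delta_a^2/2$. Chernoff bounds at dyadic radii give (H2) with probability as close to one as desired, for $\kappa$ large.

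From now on Definition 1 is assumed. The letters $c,C$ and the symbols $\lesssim,\asymp,O$ stand for positive constants that depend on the fixed data only, and **not on $K$, $D$, $t$ or $\varepsilon$**. We take $K$ large enough that $h\le c$. The discretization error is $O(h^2)$.

Let $T(\varepsilon)$ be the first $t$ with $F(x_t)-F^\star\le\varepsilon$. Let $T_{\rm gap}(\varepsilon)\ge T(\varepsilon)$ be the first $t$ at which this accuracy is certified, that is, $r_t^2/2\le\varepsilon$. Put $\beta=0$ without screening, $\beta=\frac12$ for the sphere and $\beta=1$ for the dome, and define
$$\chi\triangleq\frac{2+(1-\beta)d}{2q}.$$

**Theorem 1.** *For $Ch^2\le\varepsilon\le c$, Algorithm 1 satisfies $T_{\rm gap}(\varepsilon)\lesssim\varepsilon^{-\chi}$. Without screening and with the sphere, it also satisfies $T(\varepsilon)\gtrsim\varepsilon^{-\chi}$. With the dome, $T(\varepsilon)\lesssim\varepsilon^{-1/q}$ for all $0<\varepsilon\le c$.*

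| Iterations | No screening | Sphere | Dome |
|---|---|---|---|
| ISTA | $\Theta(\varepsilon^{-1-d/2})$ | $\Theta(\varepsilon^{-1-d/4})$ | $O(\varepsilon^{-1})$ |
| FISTA | $\Theta(\varepsilon^{-1/2-d/4})$ | $\Theta(\varepsilon^{-1/2-d/8})$ | $O(\varepsilon^{-1/2})$ |

The exponents without screening are those of [11]. The dome column matches the entropic rates of [11] without their logarithm. The lower bounds remain valid for any feasible $\theta_t$ with $G(\theta_t)\ge0$, such as the scaled current residual.

**Proposition 2.** *For $Ch^2\le\varepsilon\le c$, the unscreened lower bound $T(\varepsilon)\gtrsim\varepsilon^{-(d+2)/(2q)}$ still holds in the following cases:*

*(a) the sphere test is used with $L_t$ frozen at $\|D\|^2$;*

*(b) ISTA is run as in Algorithm 1 with the dynamic SAFE test of [1], which removes $a$ when $g_a(y)>\|y-\theta_t\|$.*

### D. A turnkey instance with long steps

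After a dome test, the survivors form $s$ tight clusters. The objective has large curvature only in the directions that change the total masses of these clusters. A few ordinary steps settle those directions, after which a much longer step is possible. Alternating short and long steps is a known device for smooth problems [17]. In particular, Davis, Drusvyatskiy and Jiang [18] use it to obtain a $\log^2(1/\varepsilon)$ bound under fourth-order growth. Here the separation of scales is produced by screening.

**Algorithm 2.** Run the ISTA version of Algorithm 1 in blocks, with $\alpha_t$ equal to the step actually taken. Let $R$ be the smallest radius computed so far, initially $1$. The *level* is the integer $l$ with $2^{-l-1}<R\le2^{-l}$. The $k$-th block run at level $l$ consists of:

1. $k(l+1)$ steps $P_{S,1/|S|}$;
2. one step $P_{S,\gamma}$ from the current point $u$, where
$$\gamma=\frac1{k^{2/3}\,|S|\,(g+R^2)},\qquad g=\max_{a\in S}|g_a(y-Du)|;$$
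3. the computation of $(\theta_t,r_t)$, one dome test, and the projection of the iterate by $\Pi_{S_t}$.

Every step counts as one iteration.

**Theorem 3.** *Suppose that $b_1,\dots,b_s$ are linearly independent. For $Ch^2\le\varepsilon\le c$, Algorithm 2 satisfies*
$$T_{\rm gap}(\varepsilon)\lesssim\log^2(1/\varepsilon),\qquad\sum_{t\le T_{\rm gap}(\varepsilon)}|S_{t-1}|\lesssim K .$$
*After $O(\log^2K)$ iterations only $O(1)$ atoms remain, and they include the support of every solution.*

### E. Computational complexity

An update needs a fixed number of products with $D_S$ and $D_S^T$. The correlations of $\bar\rho_t$ are running averages of quantities already computed. The dome test adds one product per pivot, and Lemma 6 shows that there are $O(1)$ pivots. Measured in products with the original dictionary, the cost of a run is therefore of order
$$W(\varepsilon)\triangleq K^{-1}\sum_{t\le T_{\rm gap}(\varepsilon)}|S_{t-1}|.$$
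For Algorithm 1 and $Ch^2\le\varepsilon\le c$, the proof of Theorem 1 gives
$$W(\varepsilon)\lesssim\begin{cases}\varepsilon^{-(\chi-\beta d/2)}&\text{if }\chi>\beta d/2,\\ \log(1/\varepsilon)&\text{if }\chi=\beta d/2,\\ 1&\text{if }\chi<\beta d/2.\end{cases}\tag{4}$$
FISTA thus has bounded cost with the sphere when $d>4$, and with the dome when $d>1$. In contrast, FISTA with the sphere and a frozen step has $W(\varepsilon)\gtrsim\varepsilon^{-1/2}$ for every $d$, by Proposition 2 and (12) below. Algorithm 2 has bounded cost for every $d$, which is the order of the cost of reading the dictionary once.

## III. Discussion

On finely sampled dictionaries, dynamic screening determines the order of convergence as well as the cost of an iteration. The shape of the safe region matters: at the same radius, a sphere and a dome lead to different exponents.

The results concern large $K$ with the other data fixed. We have not tracked the constants or run experiments, so we make no claim about running times at a given size. The dome entries of Theorem 1 are upper bounds only. The lower bounds concern steps of at most $1/\|D_S\|^2$, and do not cover line searches that exceed this value. We do not know whether one logarithm can be removed from Theorem 3, and we have not treated the Group-Lasso.

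## Appendix

### Base inequalities

The first two lemmata do not use Definition 1.

**Lemma 4.** *Every solution of the Lasso lies in $X_{S_t}$ for all $t$. For FISTA, $F(\bar x_t)\le F(x_t)$.*

*Proof.* Drop the index $t$. For a removed atom $a$, let $p(a)$ be its pivot, or $p(a)=0$ with $g_0\equiv0$ if the sphere removed it. In both cases
$$g_a(\theta)-g_{p(a)}(\theta)>r\|a-p(a)\|.\tag{5}$$
Let $x^\star$ be a solution, which lies in $X_S$ by induction, and put $\theta^\star=y-Dx^\star$. By (2), $\frac12\|\theta^\star-\theta\|^2\le F^\star-G(\theta)\le r^2/2$. Hence (5) gives $g_a(\theta^\star)>g_{p(a)}(\theta^\star)\ge0$, and the optimality conditions give $x^\star_a=0$.

For FISTA put $f=y-Dx-\theta$ and $\sigma=\sum x_a\|a-p(a)\|$, the sum being over removed atoms. By (2), feasibility and (5),
$$r^2=\|f\|^2+2\sum_ax_ag_a(\theta)\ge\|f\|^2+2r\sigma .$$
If $r=0$, all removed coefficients vanish. Otherwise $\sigma\le r/2$ and $\|f\|\le r-\sigma$. Passing from $x$ to $\bar x$ lowers $\ell(\theta,\cdot)$ by at least $r\sigma$ and moves $f$ by at most $\sigma$. Thus $F(\bar x)-F(x)\le-r\sigma+\|f\|\sigma+\sigma^2/2\le0$. ∎

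Put $E_t=0$ for Algorithm 1. For Algorithm 2, let $E_t$ be the sum of $1/(2k^{4/3}|S|)$ over the long steps taken up to iteration $t$.

**Lemma 5.** *For all $z\in X_{S_{t-1}}$,*
$$A_tU_t+\tfrac12\|z-v_t\|^2\le A_t\,\ell(\bar\rho_t,z)+\tfrac12\|z\|^2+E_t .\tag{6}$$
*Moreover $r_t\le1$.*

*Proof.* Let $u,z\in X_S$, $\rho=y-Du$ and $x=P_{S,\gamma}(u)$. Strong convexity of the problem defining $x$ gives
$$\gamma\ell(\rho,x)+\tfrac12\|x-u\|^2+\tfrac12\|z-x\|^2\le\gamma\ell(\rho,z)+\tfrac12\|z-u\|^2 .\tag{7}$$
If $\gamma\|D_S\|^2\le1$, the first two terms add up to at least $\gamma F(x)$, by (2). For a long step,
$$F(u)=\ell(\rho,u)\le\ell(\rho,x)+g\sqrt{|S|}\,\|x-u\| ,$$
so they add up to at least $\gamma F(u)-\gamma^2g^2|S|/2$. In that case $u$ is the preceding iterate, and $\gamma^2g^2|S|\le1/(k^{4/3}|S|)$.

For ISTA and Algorithm 2, sum these inequalities. The projections do not increase the distance to $z$, and $\ell$ is concave in its first argument, so (6) follows.

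For FISTA, the definitions give $A_tx_t=A_{t-1}\bar x_{t-1}+\alpha_tv_t$. Apply (7) with $(A_{t-1}\bar x_{t-1}+\alpha_tz)/A_t$ in place of $z$, and multiply by $A_tL_t$. Since $\ell(\rho_t,\cdot)$ is convex and at most $F$,
$$A_tF(x_t)+\tfrac12\|z-v_t\|^2\le A_{t-1}F(\bar x_{t-1})+\alpha_t\ell(\rho_t,z)+\tfrac12\|z-\bar v_{t-1}\|^2 .$$
By Lemma 4 this telescopes to (6).

Taking $z=0$ gives $U_t\le\max G=\frac12$ for Algorithm 1. For Algorithm 2, $U_t\le U_1\le\frac12$. As $G(\theta_t)\ge G(0)=0$, we obtain $r_t\le1$. ∎

Put $F^\circ\triangleq G(\theta^\circ)$. By (2),
$$F(x)=F^\circ+\tfrac12\|Dx-b\|^2+\sum_ax_ag_a(\theta^\circ).\tag{8}$$
Placing mass $m_j$ on one atom of each $B_j(h)$ shows that $F^\circ\le F^\star\le F^\circ+Ch^2$.

For a dual point $\theta$, write $e=\theta-\theta^\circ$ and $\nu_j=-\langle b_j,e\rangle$. If $b_j$ is a spike nearest to $a$, then
$$G(\theta)=F^\circ-\tfrac12\|e\|^2-\sum_jm_j\nu_j,\qquad|g_a(\theta)-g_a(\theta^\circ)-\nu_j|\le\Delta_a\|e\| .\tag{9}$$

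### Sphere and dome tests

We need to know that the tests remove distant atoms, and also that they keep a full neighborhood of every spike.

**Lemma 6.** *Let $B(h)\subset S$, let $\theta$ be feasible for $S$, and let $r\in[0,1]$ satisfy $G(\theta)\ge F^\circ-r^2/2$. Put $\hat r=\max(r,h)$.*

*(i) The survivors of the sphere lie in $B(C(\sqrt r+h))$, and those of the dome lie in $B(C\hat r)$. There are $O(1)$ pivots.*

*(ii) If $r\ge Ch$, the sphere keeps $S\cap B(c\sqrt r)$ and the dome keeps $S\cap B(cr)$.*

*Proof.* Choose $a_j\in B_j(h)$. Feasibility at $a_j$ and (9) give
$$\nu_j\ge-\kappa h^2-h\|e\|,\qquad\|e\|^2+2\sum_jm_j\nu_j\le r^2 .\tag{10}$$
It follows that $\|e\|\le r+Ch$ and $-Ch\hat r\le\nu_j\le C\hat r^2$. With (9) and (H1), every atom then satisfies
$$\Delta_a^2/(2\kappa)-C\hat r^2\le g_a(\theta)\le C(\Delta_a^2+\hat r^2).\tag{11}$$

(i) The claim for the sphere follows from (11). If $r\le h^2$, it implies the other two claims, since $|B(Ch)|\lesssim1$. If $r\ge c$, then $B(C\hat r)=\mathcal A$, and there are $O(1)$ pivots because they are $c^{1/3}$-separated unit vectors.

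Now let $h^2<r<c$. The survivors of the sphere lie within $C\sqrt r$ of the spikes. For $c$ small, each group therefore consists of all the survivors near one spike $b_j$. Its pivot satisfies $g_p(\theta)\le g_{a_j}(\theta)$, because either $a_j$ belongs to the group or $g_{a_j}(\theta)>r\ge g_p(\theta)$. By (11), $g_p(\theta)\lesssim\hat r^2$ and $\Delta_p\lesssim\hat r$. An atom of this group that survives (3) has $g_a(\theta)\lesssim\hat r^2+\hat r\Delta_a$, and (11) gives $\Delta_a\lesssim\hat r$.

(ii) Here $\|e\|\le2r\le2$. If $\nu_j\ge0$, then $\nu_j\le\|e\|$ and (10) give
$$(1+m_j)\nu_j^2\le\nu_j^2+2m_j\nu_j\le r^2+Chr .$$
So $\nu_j\le(1-c')r$ for some constant $c'>0$, provided $h/r$ is small enough. By (9), $g_a(\theta)\le(1-c')r+\kappa\Delta_a^2+2r\Delta_a$. This is at most $r$ when $\Delta_a\le c\sqrt r$.

Finally, suppose that $\Delta_a\le cr$ and that (3) holds. Then $r\|a-p\|<g_a(\theta)\lesssim r^2$, so $\|a-p\|\lesssim r$. Since $g_p(\theta^\circ)\ge0$,
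$$g_a(\theta)-g_p(\theta)\le\kappa\Delta_a^2+\|e\|\,\|a-p\|\le\kappa c^2r^2+r\|a-p\|+Chr .$$
This contradicts (3) when $c$ and $h/r$ are small enough. ∎

Let $R_t$ be the minimum of $1$ and the radii computed up to iteration $t$. We have $G(\theta_t)=U_t-r_t^2/2\ge F^\circ-r_t^2/2$. Lemma 6 and induction therefore show that, as long as $R_t\ge Ch$,
$$B(cR_t^\beta)\subset S_t\subset B(CR_t^\beta),\qquad|S_t|\asymp KR_t^{\beta d}.\tag{12}$$
The first inclusion supplies the hypothesis $B(h)\subset S$ for the next test.

### Dual scaling of the averaged residual

As in [11], [19], we compare the iterates with a spread-out version of the spikes. We also vary its masses, which shows that dual scaling loses only a constant factor in the gap.

**Lemma 7.** *Let $h\le w\le c$, $B(w)\subset S_{t-1}$ and $E_t\le1/(Kw^d)$. The following hold with constants independent of $w$.*

*(i) If $A_t\ge1/(Kw^{d+2})$, then $r_t\lesssim w$.*

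*(ii) If $A_t\le1/(Kw^{d+2})$, then $\|v_i\|^2\lesssim1/(Kw^d)$ for all $i\le t$.*

*Proof.* For $w\le c$ the sets $B_j(w)$ are disjoint. Their atoms correlate positively with $\theta^\circ$, so no two are opposite. Given masses $m_j'\in[0,2m_j]$, let $z(m')$ spread $m_j'$ evenly over $B_j(w)$, and put $z=z(m)$. By (H1), (H2) and (8),
$$\|z(m')\|^2\lesssim1/(Kw^d),\qquad\|Dz-b\|\lesssim w,\qquad F(z)-F^\circ\lesssim w^2 .\tag{13}$$

For (ii), apply (6) at iteration $i$ and use $\ell(\bar\rho_i,z)-U_i\le F(z)-F^\circ$.

For (i), inequality (6) gives
$$F^\circ\le U_t\le\ell(\bar\rho_t,z(m'))+Cw^2 .\tag{14}$$
Take $m'=m$. By (2) and (13), $U_t\le F^\circ+Cw^2$ and $\|y-Dz-\bar\rho_t\|\lesssim w$. Hence $e=\bar\rho_t-\theta^\circ$ satisfies $\|e\|\lesssim w$.

For general $m'$, (9) now gives
$$\ell(\bar\rho_t,z(m'))\le F^\circ+\sum_j(m_j'-m_j)\nu_j+Cw^2 .$$
Set one mass to $0$ or to $2m_j$ in (14), and leave the others unchanged. This yields $|\nu_j|\lesssim w^2$. By (9) again, $G(\bar\rho_t)\ge F^\circ-Cw^2$, and every atom satisfies
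$$g_a(\bar\rho_t)\ge\Delta_a^2/\kappa-Cw\Delta_a-Cw^2\ge-C'w^2 .$$
So $\lambda\bar\rho_t/(\lambda+C'w^2)$ is feasible, and it lies within $O(w^2)$ of $\bar\rho_t$. Since $G$ is Lipschitz on bounded sets, $G(\theta_t)\ge F^\circ-Cw^2$. Thus $r_t\lesssim w$. ∎

### Proof of Theorem 1

In Algorithm 1, the definition of $\alpha_t$ gives
$$\tfrac12L_t^{-1/q}\le A_t^{1/q}-A_{t-1}^{1/q}\le L_t^{-1/q}.\tag{15}$$

*Upper bounds.* Say that iteration $t$ has level $l$ if $\delta/2<R_{t-1}\le\delta$, where $\delta=2^{-l}$. Up to $T_{\rm gap}(\varepsilon)$ we have $R_{t-1}>\sqrt{2\varepsilon}$, so (12) applies.

Put $w=c_1\delta$. Choose the constant $c_1$ so small that $B(w)\subset S_{t-1}$ and that the conclusion of Lemma 7(i) implies $r_t\le\delta/2$. The condition $\varepsilon\ge Ch^2$ ensures $w\ge h$.

Every iteration of level $l$, except possibly the last, then has $A_t<1/(Kw^{d+2})$. By (12) and (15), each raises $A_t^{1/q}$ by at least $c(K\delta^{\beta d})^{-1/q}$. Level $l$ therefore contains $O(\delta^{-2\chi})$ iterations, each on $O(K\delta^{\beta d})$ atoms. Summing over dyadic $\delta>\sqrt{2\varepsilon}$ proves the upper bound and (4).

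For the dome and $\varepsilon<Ch^2$, let $t_0=T_{\rm gap}(Ch^2)\lesssim\varepsilon^{-1/q}$. Lemma 6(i) gives $|S_{t_0}|\lesssim1$, so $A_t\gtrsim(t-t_0)^q$ afterwards. Apply (6) to a solution $x^\star$, which satisfies $\|x^\star\|\le1/(2\lambda)$. We obtain $U_t-F^\star\lesssim(t-t_0)^{-q}$, as required.

*Lower bounds.* Let $\beta<1$ and $T=T(\varepsilon)$. Then $F(x_T)\le F^\circ+2\varepsilon$. The vector $b$ is non-zero, since $\langle b,\theta^\circ\rangle>0$. For $\varepsilon\le c$, (8) gives
$$\|x_T\|_1\ge\|Dx_T\|\ge\|b\|/2,\qquad\sum_a(x_T)_a\Delta_a^2\le2\kappa\varepsilon .$$
So $B(C\sqrt\varepsilon)$ carries mass at least $\|b\|/4$. By (H2) and the Cauchy–Schwarz inequality,
$$\|x_T\|^2\gtrsim1/(K\varepsilon^{d/2}).\tag{16}$$
We also have $\|x_T\|\le\max_{i\le T}\|v_i\|$. For FISTA this follows by induction, because $x_t$ is a convex combination of $\bar x_{t-1}$ and $v_t$, and the sphere only sets coefficients to zero.

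For $t<T$ we have $r_t^2/2\ge U_t-F^\star>\varepsilon$. By (12), $B(c\varepsilon^{\beta/2})\subset S_{T-1}$. Put $w=C_1\sqrt\varepsilon$, with $C_1$ so large that the conclusion of Lemma 7(ii) contradicts (16). Since $\beta<1$, we have $B(w)\subset S_{T-1}$ once $\varepsilon$ is below a suitable constant. Hence $A_T>1/(Kw^{d+2})$.

On the other hand, (1) and (H2) give $L_t\gtrsim K\varepsilon^{\beta d/2}$ for $t\le T$. By (15), $A_T\lesssim T^q/(K\varepsilon^{\beta d/2})$. Comparing the two bounds on $A_T$ gives $T\gtrsim\varepsilon^{-\chi}$. ∎

### Proof of Proposition 2

(a) The lower-bound argument never uses $L_t\le|S|$. Its conclusion $A_T>1/(Kw^{d+2})$ is unchanged, and now $L_t\gtrsim K$.

(b) The SAFE test is safe [1], [4], so $G(\theta_t)\le F^\star$. Therefore
$$\|y-\theta_t\|^2=1-2G(\theta_t)\ge1-2F^\circ-Ch^2=\|b\|^2-Ch^2 .$$
If $b_j$ is nearest to $a$, then $g_a(y)\le-\langle b_j,b\rangle+\Delta_a$. Both $b_j$ and $b$ correlate positively with $\theta^\circ$, so $-\langle b_j,b\rangle<\|b\|$. Thus no atom of $B(c)$ is ever removed. For ISTA, (6) and Lemma 7(ii) hold for any nested sets $S_t$, so the lower-bound argument applies with $\beta=0$. ∎

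### Proof of Theorem 3

Consider a level $l$ reached before $T_{\rm gap}(\varepsilon)$, and put $\delta=2^{-l}$. By (12), $|S|\asymp K\delta^d$. Since $\sum_kk^{-4/3}$ converges, throughout this level
$$E_t\lesssim\sum_{i\le l}2^{id}/K\lesssim1/(K\delta^d).$$
Take $w=c_1\delta$ as in the proof of Theorem 1, with $c_1$ small enough that also $E_t\le1/(Kw^d)$.

Call a block *idle* if the level is unchanged after it. By Lemma 7, at the end $t$ of an idle block,
$$A_t\lesssim1/(K\delta^{d+2}),\qquad\|x_i\|^2\lesssim1/|S|\quad\text{for all }i\le t,\tag{17}$$
where $S$ is the set used during that block.

We claim that each level has $O(1)$ idle blocks. For $\delta\ge c$ this follows from (17), because a short step adds at least $1/(2K)$ to $A_t$. Assume from now on that $\delta$ is below a small constant, and consider the short steps of one idle block.

*Step 1: the cluster masses approach their targets.* By (12), $S$ splits into clusters $S^j\subset B_j(C\delta)$ with $|S^j|\asymp|S|$, and it contains no opposite atoms. A short step therefore reads
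$$x_a^+=\max\big(x_a-g_a(y-Dx)/|S|,\ 0\big),\qquad a\in S.$$
By (7) with $z=u$, short steps do not increase $F$. Sum (7) over the first $n$ steps of the block, with the vector $z$ of (13). Using (17), the $n$-th iterate $x$ satisfies $F(x)-F^\circ\lesssim\delta^2+1/n$. By (8), the error $e=y-Dx-\theta^\circ$ satisfies $\|e\|^2\lesssim\delta^2+1/n$.

Let $M_j=\sum_{a\in S^j}x_a$, and let $Q$ be the orthogonal projector onto the span of the spikes. By (17), $\|x\|_1\lesssim1$, so
$$e=\sum_j(m_j-M_j)b_j+O(\delta),\qquad\|e-Qe\|\lesssim\delta .$$
By linear independence, there is a constant $n_0$ such that $M_j\ge m_j/2$ and $|\nu_j|\le m_j/4$ for all $n\ge n_0$. Moreover (9) gives
$$g_a(y-Dx)=\nu_j+O(\eta)\quad\text{for }a\in S^j,\qquad\eta\triangleq\delta^2+\delta\|Qe\| .\tag{18}$$

*Step 2: $Qe$ contracts.* Let $n\ge n_0$, and define $x_a'=\max(x_a-\nu_j/|S|,0)$ for $a\in S^j$. Then $\|x^+-x'\|_1\lesssim\eta$ and $\|x'-x\|_1\le\|Qe\|$. We show that
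$$\sum_{a\in S^j}(x_a'-x_a)=-\tau_j\nu_j\qquad\text{with}\quad c\le\tau_j\le|S^j|/|S| .$$
If $\nu_j\le0$, take $\tau_j=|S^j|/|S|$. If $\nu_j>0$, the upper bound on $\tau_j$ is clear. The atoms of $S^j$ with $x_a\ge m_j/(4|S|)$ carry mass at least $m_j/4$. By (17) and the Cauchy–Schwarz inequality, there are at least $c|S|$ of them. Each loses exactly $\nu_j/|S|$, which gives the lower bound.

Put $H=\sum_j\tau_jb_jb_j^T$. Its trace is at most $1$, so its eigenvalues on the span of the spikes lie in $[c,1]$. Every atom is within $C\delta$ of its spike, so $D(x^+-x)=He+O(\eta)$. Consequently
$$\|Qe^+\|\le(1-c)\|Qe\|+C\delta\|Qe\|+C\delta^2\le(1-c/2)\|Qe\|+C\delta^2 .$$
For $n\ge C(l+1)$ we obtain $\|Qe\|\lesssim\delta^2$. By (18), $\max_{a\in S}|g_a(y-Dx)|\lesssim\delta^2$.

*Step 3: the long steps end the level.* Block $k$ has $k(l+1)$ short steps. Hence there is a constant $k_0$ such that every idle block with $k\ge k_0$ takes a long step of size
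$$\gamma\gtrsim k^{-2/3}/(K\delta^{d+2}).$$
By (17), these sizes sum to $O(1/(K\delta^{d+2}))$. Since $\sum_kk^{-2/3}$ diverges, the number of idle blocks is bounded, as claimed.

Level $l$ thus contains $O(l+1)$ iterations, each on $O(K2^{-ld})$ atoms. Only $O(\log(1/\varepsilon))$ levels occur, and $\sum_l(l+1)2^{-ld}$ converges. This proves both bounds. Finally, take $\varepsilon=Ch^2$. Lemma 6(i) leaves $O(Kh^d)=O(1)$ atoms, and Lemma 4 shows that they carry every solution. ∎
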